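\documentclass[11pt, onecolumn, a4paper]{article}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Independent Flows Keep Their Multiplexing Gain in Bounded-Hop FIFO Networks: A Network-Average Delay Guarantee at Every Load Below One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An independent case analysis is presented for FIFO networks of arbitrary topology, in which flows may split, meet again and form cycles. Independence is assumed only where the flows enter the network. Suppose that routes have at most $H$ hops and no propagation delay, that links have constant rates of at least $c$ and utilization at most $\rho<1$, and that packets have length at most $\ell$. For any mixture of independent Poisson flows and randomly phased periodic flows, the long-run fraction of all traffic delayed by more than $x$ is shown to be at most $C(\ell/cx)^{\gamma}$, where $C$ and $\gamma>0$ depend only on $H$ and $\rho$. A typical bit therefore waits a bounded number of packet transmission times, whatever the number of nodes, the number of flows and their rates. The result extends to flows with constant mean rate and power-law fluctuation bounds, to impaired servers with two-sided fluctuation bounds, and to a fixed number of network-wide priority classes. The proof combines an entropy inequality between two time scales with a decoupling lemma that controls the dependence created by the queues. The guarantee is an average over the traffic of the network, and the exponent obtained is small.
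\end{abstract}

\section{Introduction}\label{sec_1}

The main reason for offering stochastic service guarantees is statistical multiplexing. If many periodic flows share a link, their worst-case delay is of the order of their period. If their phases are independent and uniform, the typical delay is of the order of one packet transmission time. The ratio of the two is proportional to the number of flows. A stochastic network calculus should carry this gain from one link to a whole network.

Jiang \cite{Jiang05} formulated the basic properties required of such a calculus, and identified {\em independent case analysis} as one of its challenges. For this analysis he described a server by an ideal service process and an impairment process. His traffic model was later shown to be quasi-deterministic for stationary ergodic flows \cite{CS12}. Other calculi do capture multiplexing gain in feed-forward networks \cite{CBL06}\cite{Fidler06}\cite{BNS22}. For a network with aggregate scheduling, one would like a guarantee with all of the following features:
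\begin{itemize}
\item[(R.1)] {\bf (Topology)} It holds for arbitrary routes, and does not depend on the number of nodes;
\item[(R.2)] {\bf (Load)} It holds at every utilization below one;
\item[(R.3)] {\bf (Multiplexing Gain)} Its time scale is the burst size of one flow divided by the rate of a {\em link}, however small the rates of the flows are;
\item[(R.4)] {\bf (Ingress Assumptions)} It needs independence only at the sources, and no reshaping inside the network.
\end{itemize}

Deterministic analysis with token buckets cannot provide even the first two. With routes of $H$ hops, a worst-case bound that is independent of the size of the network exists below utilization $1/(H-1)$, and in general not above it \cite{CL00}. A FIFO network with token bucket flows can even be unstable at arbitrarily low load \cite{Andrews09}. The last two features raise a different difficulty. Flows that share a queue become dependent, and they may meet again. The {\em negligible jitter conjecture} \cite{BPR01} asserts that periodic flows nevertheless remain no worse than Poisson traffic. To our knowledge, no published guarantee for FIFO networks has all of (R.1) -- (R.4).

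This paper proves such a guarantee, for routes of bounded length and on average over the traffic. Consider FIFO links of constant rates at least $c$ and utilization at most $\rho<1$, routes of at most $H$ hops without propagation delay, and packets of length at most $\ell$. Let the flows be independent, each either Poisson or periodic with a uniform phase. Then the long-run fraction $\bar F(x)$ of traffic with end-to-end delay above $x$ satisfies
\begin{equation}\label{e_intro}
\bar F(x)\le C\left(\frac{\ell}{c\,x}\right)^{\gamma},
\end{equation}
where $C$ and $1/\gamma$ are bounded by polynomials in $H$ and $1/(1-\rho)$. No other feature of the network enters the bound. The time scale $\ell/c$ cannot be improved, since it is the time needed to send one packet.

The contribution has three parts. First, we prove a sample path inequality. It states that the time spent in long busy periods contracts by a fixed factor from one time scale to the next, unless the queues have managed to align the fluctuations of the sources. Its starting point is the entropy function that Bramson \cite{Bramson96} introduced for FIFO fluid models.

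Second, we show that queues cannot align independent sources, except through delays at a much larger time scale. The two estimates refer to each other, and together they give (\ref{e_intro}). Of each flow we use only its mean rate and a bound on its expected deviation in a single interval. No Markov or mixing property is needed.

Third, we characterize the outputs of the nodes. Since the impairment of a server may depend on the flows in any way, these outputs can act as impairment processes for other traffic. This extends the guarantee to networks with a fixed number of priority classes.

Section \ref{sec_2} gives the models and preliminary results. Section \ref{sec_3} proves the sample path inequality. Section \ref{sec_4} contains the independent case analysis, the main theorems and a comparison with related work. Section \ref{sec_5} lists processes that fit the models, and Section \ref{sec_6} concludes.

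\section{Network Model and Preliminaries}\label{sec_2}

\subsection{Network Model and Notation}

A network has finitely many nodes, indexed by $j$, and finitely many flows, indexed by $i$. Time is continuous, buffers are unlimited, there is no propagation delay, and the network is initially empty. Flow $i$ has rate $r_i>0$ and a fixed route $j(i,1),\dots,j(i,h_i)$ with $h_i\le H$. The pair $(i,k)$ is called a {\em visit} to node $j(i,k)$.

Each bit of flow $i$ has times $0<y_0\le y_1\le\dots\le y_{h_i}\le\infty$. It is emitted at $y_0$, and it is in its $k$th node during $[y_{k-1},y_k)$. Its delay is $y_{h_i}-y_0$. Traffic may be fluid or packetized, and the bits of a packet share their times. A node is {\em FIFO} if a bit that arrives strictly before another one never leaves it later.

For a set of times $I$, $A_i(I)$ denotes the amount emitted by flow $i$ in $I$, and $A_j^*(I)$ the amount leaving node $j$ in $I$. We write $|I|$ for the length of $I$, and
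$$\xi_i(I)\equiv A_i(I)-r_i|I|,\qquad (x)^+\equiv\max[x,0].$$
Node $j$ has a nominal rate $c_j$, and $c\equiv\min_jc_j$. Throughout, $0<\rho<1$ and
\begin{equation}\label{e_load}
\Lambda_j\equiv\sum_{(i,k):\,j(i,k)=j}r_i\le\rho\,c_j\qquad\textrm{for all }j.
\end{equation}
We fix a number $r\ge\sum_ir_i$. The case of interest is $r=\sum_ir_i$, and larger values are used only for priority classes. The quantity to be bounded is
$$
\bar F(x)\equiv\limsup_{L\to\infty}\frac{1}{rL}\,\E\big[\textrm{amount emitted in $(0,L]$ with delay greater than $x$}\big].
$$
For $r=\sum_ir_i$, this is the long-run delay tail of a bit drawn at random from all the traffic. We do not assume that a steady state exists.

A node is {\em backlogged} when some bit is in it. Given a horizon $L$, its {\em busy periods} are the maximal subintervals of $[0,L]$ on which it is backlogged. Define
$$
U(x)\equiv\sum_jc_j\cdot(\textrm{total length of the busy periods of $j$ that are longer than }x)
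$$
and $u(x)\equiv\limsup_{L\to\infty}\E U(x)/(rL)$. The function $u$ is nonincreasing. The amounts in the definitions of $\bar F$ and $u$ are nondecreasing in $L$, so the upper limits are unchanged if $L$ is restricted to the multiples of a fixed number. We do so without further comment. A {\em $t$-cell} is an interval $(st,(s+1)t]\subset(0,L]$ with integer $s$.

\subsection{Traffic Model and Server Model}

In both models, $0<\alpha\le1/2$. The traffic model constrains one interval at a time, as does the traffic-amount-centric arrival curve discussed in \cite{Jiang05}.

\begin{definition}\label{d_tr}
Flow $i$ has {\em burstiness} $\langle\sigma,\alpha\rangle$, where $\sigma>0$, if for every interval $I=(s,s']$ with $s\ge0$, and $v=r_i|I|$, we have $\E A_i(I)=v$ and
\begin{equation}\label{e_tr}
\E|A_i(I)-v|\le v\,(\sigma/v)^{\alpha}\qquad\textrm{whenever }v\ge\sigma .
\end{equation}
\end{definition}

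The parameter $\sigma$ is an amount of traffic, such as one packet. Burstiness $\langle\sigma,\alpha\rangle$ implies burstiness $\langle\sigma,\alpha'\rangle$ for $\alpha'<\alpha$.

The server model is a two-sided version of the stochastic strict server of \cite{Jiang05}. The {\em service error} of node $j$ on an interval $I$ is
$$
\Gamma_j(I)\equiv\begin{cases}\big|A_j^*(I)-c_j|I|\big|&\textrm{if $j$ is backlogged throughout the interior of $I$,}\\[2pt] \big(A_j^*(I)-c_j|I|\big)^+&\textrm{otherwise.}\end{cases}
$$

\begin{definition}\label{d_sv}
The nodes have {\em tolerance} $\langle\tau,\alpha\rangle$ if for every $t\ge\tau$, with $g=(\tau/t)^\alpha$, the excess error
\begin{equation}\label{e_gam}
\Gamma\equiv\sum_j\ \sum_{t\textrm{-cells }I}\big(\Gamma_j(I)-g\,c_jt\big)^+
\end{equation}
satisfies $\limsup_{L\to\infty}\E\Gamma/(rL)\le g$.
\end{definition}

For constant rate links with packets of length at most $\ell$, and $\tau\ge\ell/c$, we have $\Gamma=0$ (Lemma \ref{l_sv}). The errors may depend on each other and on the flows.

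\subsection{Preliminary Results}

\begin{lemma}\label{l_trunc}
Let flow $i$ have burstiness $\langle\sigma,\alpha\rangle$, and let $w\ge\max[\sigma,r_iT]$. Then
$$
\limsup_{L\to\infty}\frac1L\sum_{T\textrm{-cells }J}\E\big[A_i(J)\,1\{A_i(J)>4w\}\big]\le2r_i(\sigma/w)^\alpha .
$$
\end{lemma}
\begin{proof}
Join the cells into consecutive groups of $\lceil w/(r_iT)\rceil$. A group $I$ has mean volume $v\in[w,2w]$. If one of its cells carries more than $4w$, then $A_i(I)>2v$, and so $A_i(I)\le2|A_i(I)-v|$. Each group therefore contributes at most $2v(\sigma/w)^\alpha$.
\end{proof}

\begin{lemma}\label{l_crude}
Under Definitions \ref{d_tr} and \ref{d_sv}, $u(4t)\le6H$ whenever $(\tau/t)^\alpha\le1/2$.
\end{lemma}
\begin{proof}
A busy period of length $d>4t$ contains the interiors of at least $d/(2t)$ $t$-cells. For each of them, $c_jt/2\le A_j^*(I)+(\Gamma_j(I)-gc_jt)^+$. Hence $U(4t)\le4H\sum_iA_i((0,L])+4\Gamma$, and $u(4t)\le4H+2$.
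\end{proof}

We also need the standard maximal inequality for random signs (e.g. \cite{BLM13}).

\begin{lemma}\label{l_mas}
Let $\zeta_i$ be independent uniform signs, and let $V$ be a finite set of vectors with $\sum_iv_i^2\le D$ for all $v\in V$. Then $\E\max_{v\in V}\sum_i\zeta_iv_i\le\sqrt{2D\log\#V}$.
\end{lemma}

\section{A Basic Sample Path Inequality}\label{sec_3}

This section concerns one sample path of a FIFO network satisfying (\ref{e_load}). The following constants depend only on $H$ and $\rho$. Let
$$\epsilon=\frac{1-\rho}{2H^2},\qquad \eta=\frac{(1-\rho)^2}{4H^2},$$
let $R$ be the least integer $R\ge21$ with $R/\log R\ge96H/\eta$, and let
$$
G=\log R,\qquad M=R^H,\qquad C_1=\frac{16HG}{\eta},
$$
$$
B=\Big\lceil\frac{156HGM}{\eta}\Big\rceil,\qquad m=\Big\lceil\frac{48H^2G}{\eta}\Big\rceil,\qquad K=B^{m+1}.
$$
Note that $G\ge3$, $K>2M$ and $K\ge B^2\ge36HC_1$.

Fix a resolution $t$, a horizon $L$ that is a multiple of $Kt$, and $g\in[0,1]$. Let $\Gamma$ be given by (\ref{e_gam}). We take $t$ as the unit of time, which replaces $c_j$ and $r_i$ by $c_jt$ and $r_it$ and leaves all amounts of traffic unchanged. A {\em cell} is now a $1$-cell.

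A busy period is {\em long} if its length exceeds $K$, and {\em medium} if its length lies in $(1,K]$. Let $d_j$ be the total length of the long periods of node $j$, and
$$P\equiv U(K)=\sum_jc_jd_j,\qquad Q\equiv U(1)-U(K).$$
We often use the fact that an interval of length $d>1$ contains at most $2d$ integers.

\subsection{Clock Maps and Virtual Flows}

A FIFO node applies the same change of time to all its flows. We first replace this change of time by a regular one.

For an integer $s$ in a long period of node $j$, let $o_j(s)$ be the integer part of the infimum of the arrival times at $j$ of the bits that are in $j$ at time $s$. For the other integers in $[0,L]$, let $o_j(s)=s$. The {\em clock map} $S_j$ is defined by
$$
S_j(L)=o_j(L),\qquad S_j(s)=\max[\,o_j(s),\ S_j(s+1)-R\,],
$$
with linear interpolation between integers.

\begin{lemma}\label{l_clock}
The clock map has the following properties:
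\begin{itemize}
\item[(i)] $S_j$ is nondecreasing and $R$-Lipschitz, $0\le S_j(y)\le y$, and $S_j(s)=s$ for integers $s$ outside the long periods;
\item[(ii)] $y-S_j(y)$ has total variation at most $4d_j$;
\item[(iii)] $S_j(s)\ne o_j(s)$ for at most $4d_j/R$ integers $s$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $s$ lie in a long period. A bit in the node at time $s$ either arrived after $s-1$, or was already there at $s-1$, which then lies in the same period. In both cases it arrived no earlier than $o_j(s-1)$. As $0\le o_j(s)\le s$ for all $s$, it follows that $o_j$ is nondecreasing. Backward induction gives $o_j(s)\le S_j(s)\le s$ and $0\le S_j(s+1)-S_j(s)\le R$, which proves (i).

The sequence $s-S_j(s)$ is nonnegative, starts at $0$, rises by at most $1$ per step, and vanishes outside the long periods. Its total rise, and hence its total fall, is at most $2d_j$. This proves (ii). It falls by $R-1$ after each $s$ with $S_j(s)\neq o_j(s)$, which proves (iii).
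\end{proof}

For a visit $(i,k)$, define
$$\Phi_{i,k}=S_{j(i,1)}\circ\dots\circ S_{j(i,k)},$$
and let $\Phi_{i,0}$ be the identity. This $R^k$-Lipschitz map estimates the emission time of a bit from the time at which it leaves its $k$th node. If fluid flows of constant rates $r_i$ were carried by the clock maps, the output of node $j$ in an interval $I$ would be
$$
\mu_j(I)=\sum_{(i,k):\,j(i,k)=j}r_i\,|\Phi_{i,k}(I)| .
$$
We call the measure $\mu_j$ the {\em virtual output}, and compare it with $A_j^*$.

A family $(E_j)$ is {\em admissible} if each $E_j$ is a union of cells, all of whose points are within distance $K$ of a long period of node $j$. Let $\delta=2M$. To a visit $(i,k)$ to node $j$ we attach two unions of cells. Its {\em outer set} consists of the cells that meet $[\Phi_{i,k}(s)-\delta,\Phi_{i,k}(s')+\delta]$ for some component $(s,s']$ of $E_j$. Its {\em inner set} consists of the cells contained in $(\Phi_{i,k}(s)+\delta,\Phi_{i,k}(s')-\delta)$ for some such component.

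Let $\psi_i^+$ and $\psi_i^-$ be the sums over $k$ of the indicator functions of the outer and the inner sets. They are constant on cells and take values in $[0,H]$. The {\em alignment} of the sources is
\begin{equation}\label{e_xi}
\Xi\equiv\max_{(E_j)\textrm{ admissible}}\ \max\Big[\sum_i\int\psi_i^+\,d\xi_i,\ -\sum_i\int\psi_i^-\,d\xi_i\Big].
\end{equation}
It is nonnegative, because the empty family is admissible. We also need the boundary term
$$Y\equiv\sum_iA_i([L-K,L])+2(K+1)\sum_jc_j .$$

\begin{lemma}\label{l_comp}
If $(E_j)$ is admissible and $E_j$ has $\nu_j$ components, then
$$
\Big|\sum_j\big(A_j^*(E_j)-\mu_j(E_j)\big)\Big|\le5M\sum_j\Lambda_j\nu_j+H\Big(4Q+\frac{8P}R+\Gamma+Y\Big)+\Xi .
$$
\end{lemma}
\begin{proof}
Call the cell $(s,s+1]$ {\em bad} for node $j$ if $s$ lies in a medium period, or $S_j(s)\ne o_j(s)$, or $s\ge L-K-1$. Call a bit {\em bad} if it leaves some node in a bad cell or is emitted in $[L-K,L]$, and {\em good} otherwise. Every cell $I$ satisfies $A_j^*(I)\le2c_j+(\Gamma_j(I)-gc_j)^+$. By Lemma \ref{l_clock}.(iii), the amount of bad traffic is at most $4Q+8P/R+\Gamma+Y$.

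Let a good bit leave its $k$th node $j$ at time $y_k\in(s,s+1]$, where $s+1\le L$. We claim that
\begin{equation}\label{e_hop}
S_j(s)-1\le y_{k-1}\le S_j(s+1)+1 .
\end{equation}
The right inequality is clear if $s+1$ is not in a long period. Otherwise, every bit in the node at time $s+1$ leaves strictly after $y_k$. By FIFO it arrived no earlier than $y_{k-1}$, so $y_{k-1}<o_j(s+1)+1\le S_j(s+1)+1$. The left inequality is clear if $y_{k-1}\ge s-1$. Otherwise $s$ lies in a busy period longer than $1$. As the cell is not bad, this period is long and $y_{k-1}\ge o_j(s)=S_j(s)$.

By (\ref{e_hop}), $|y_{k-1}-S_j(y_k)|\le R+1$. Applying this at each hop, we get, for a good bit of flow $i$,
\begin{equation}\label{e_sand}
|y_0-\Phi_{i,k}(y_k)|\le(R+1)(1+R+\dots+R^{k-1})\le\delta\qquad\textrm{if }y_k\le L.
\end{equation}
Suppose instead that $y_0\le L<y_k$. At time $L$ the bit is in its $e$th node $j'$, for some $e\le k$. Being good, it arrived there before $L-K$. So $L$ lies in a long period of $j'$, and $y_{e-1}\ge o_{j'}(L)=S_{j'}(L)$. Therefore
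\begin{equation}\label{e_sand2}
\Phi_{i,k}(L)\le\Phi_{i,e}(L)\le\Phi_{i,e-1}(y_{e-1})\le y_0+\delta .
\end{equation}

By (\ref{e_sand}), a good bit with $y_k\in E_j$ was emitted in the outer set of $(i,k)$. A good bit emitted in the inner set has $y_k\le L$ by (\ref{e_sand2}), and then $y_k\in E_j$ by (\ref{e_sand}). Up to $H$ times the amount of bad traffic, $\sum_jA_j^*(E_j)$ thus lies between $\sum_i\int\psi_i^-dA_i$ and $\sum_i\int\psi_i^+dA_i$. The outer set has length at most $|\Phi_{i,k}(E_j)|+(2\delta+2)\nu_j$, and the inner set has length at least $|\Phi_{i,k}(E_j)|-(2\delta+2)\nu_j$. Since $2\delta+2\le5M$, the lemma follows from (\ref{e_xi}).
\end{proof}

\subsection{Entropy Across Time Scales}

For $v,Z\ge0$ and $0\le k\le H$, define
$$
\varphi_k(v)=v\log v-v+1+\epsilon(H-k)|v-1|,\qquad\chi(Z)=\min[-\log Z,\,2]+\epsilon ,
$$
with $0\log0=0$ and $\chi(0)=2+\epsilon$. The first three terms of $\varphi_k$ form the entropy used in \cite{Bramson96}. The last term releases a little more of the deviation from the mean rate at every hop. Each $\varphi_k$ is convex and nonnegative. Moreover,
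\begin{equation}\label{e_phib}
\varphi_k(v)\le2HG|v-1|\quad\textrm{on }[0,M],\qquad|\chi|\le G\quad\textrm{on }[0,R].
\end{equation}

\begin{lemma}\label{l_scal}
For $v,Z\ge0$ and $1\le k\le H$,
\begin{align}
\varphi_k(Zv)+Zv\,\chi(Z)&\le Z\varphi_{k-1}(v)+\epsilon+(1-Z)+\epsilon H|Z-1|,\label{e_s1}\\
\chi(Z)&\ge\eta+\rho\epsilon+(1-Z)+\epsilon H|Z-1|.\label{e_s2}
\end{align}
\end{lemma}
\begin{proof}
The function $\varphi_H$ satisfies the identity $\varphi_H(Zv)=Z\varphi_H(v)+Zv\log Z+1-Z$. Together with $|Zv-1|\le Z|v-1|+|Z-1|$, this gives
$$\varphi_k(Zv)+\epsilon|Zv-1|=\varphi_{k-1}(Zv)\le Z\varphi_{k-1}(v)+Zv\log Z+(1-Z)+\epsilon H|Z-1| .$$
Adding $Zv\chi(Z)\le-Zv\log Z+\epsilon+\epsilon|Zv-1|$ yields (\ref{e_s1}).

For $|\lambda|\le1/2$, the minimum over $Z$ of $-\log Z+(1+\lambda)(Z-1)$ is $\log(1+\lambda)-\lambda\ge-\lambda^2$. Also $2+(1+\lambda)(Z-1)\ge0$. Taking $\lambda=\pm\epsilon H$, we get $\chi(Z)-(1-Z)-\epsilon H|Z-1|\ge\epsilon-\epsilon^2H^2=\rho\epsilon+\eta$.
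\end{proof}

\begin{theorem}\label{t_path}
{\bf (Contraction Between Time Scales)} On every sample path of a FIFO network with routes of at most $H$ hops that satisfies (\ref{e_load}), in the original time unit,
\begin{equation}\label{e_path}
(1+C_1)\,U(Kt)\le C_1\big[\,U(t)+g\,U(Kt)+\Gamma+\Xi+Y\,\big].
\end{equation}
\end{theorem}

\begin{proof}
We keep $t=1$, and have to show that $P\le C_1(Q+gP+\Gamma+\Xi+Y)$.

{\em Step 1: choice of a scale.} For a finite family $\pi$ of nonoverlapping intervals in $[0,L]$, let
$$\cE_{i,k}(\pi)=\sum_{I\in\pi}|I|\,\varphi_k\big(|\Phi_{i,k}(I)|/|I|\big),$$
where intervals of length zero are omitted. By convexity, subdividing the intervals does not decrease this sum. Let $\pi_b$ be the family of all $b$-cells, and $\cE(b)=\sum_ir_i\sum_{k=1}^{h_i}\cE_{i,k}(\pi_b)$.

Composition with a monotone map does not increase total variation. By Lemma \ref{l_clock}.(ii), $y-\Phi_{i,k}(y)$ thus has total variation at most $4\sum_{e\le k}d_{j(i,e)}$. With (\ref{e_phib}), we get
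$$0\le\cE(b)\le8H^2G\sum_j\Lambda_jd_j\le8H^2GP.$$
Hence there is $b\in\{B,B^2,\dots,B^m\}$ such that, with $a=b/B$,
\begin{equation}\label{e_pig}
\cE(a)-\cE(b)\le8H^2GP/m .
\end{equation}
Let $\cC_j$ be the set of $b$-cells whose closure meets a long period of node $j$. Then $d_j\le b\,\#\cC_j\le2d_j$. At most $2d_j/K$ of these $b$-cells are not contained in a long period. For $I\in\cC_j$, let $Z_I=|S_j(I)|/b\in[0,R]$, where the node is understood. The map $S_j$ fixes both endpoints of every other $b$-cell. Therefore
\begin{equation}\label{e_tel}
b\sum_{I\in\cC_j}(1-Z_I)=L-S_j(L)\ge0 .
\end{equation}

{\em Step 2: the virtual output.} Fix a visit $(i,k)$ to node $j$. For $I\in\cC_j$, apply (\ref{e_s1}) with $Z=Z_I$ and $v=|\Phi_{i,k-1}(S_j(I))|/|S_j(I)|$, taking $v=1$ if $Z_I=0$. Then $Zv=|\Phi_{i,k}(I)|/b$. For the other $b$-cells use $\varphi_k\le\varphi_{k-1}$. Summing, we obtain
\begin{multline}\label{e_vis}
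\cE_{i,k}(\pi_b)+\sum_{I\in\cC_j}\chi(Z_I)\,|\Phi_{i,k}(I)|\\
\le\cE_{i,k-1}(S_j\pi_b)+b\sum_{I\in\cC_j}\big[\epsilon+(1-Z_I)+\epsilon H|Z_I-1|\big].
\end{multline}
At most $\#\cC_j$ endpoints of the intervals in $S_j\pi_b$ are not multiples of $a$. Cut the $a$-cells at these points. The resulting family subdivides $S_j\pi_b$ and also covers $(S_j(L),L]$. By (\ref{e_phib}), the pieces of one cut $a$-cell contribute at most $2HGMa$. Hence
$$\cE_{i,k-1}(S_j\pi_b)\le\cE_{i,k-1}(\pi_a)+4HGMd_j/B .$$
Multiply (\ref{e_vis}) by $r_i$ and sum over all visits. Since $\cE_{i,0}=0$ and $\cE_{i,h_i}\ge0$, the terms $r_i\cE_{i,k-1}(\pi_a)$ add up to at most $\cE(a)$. Using (\ref{e_load}), (\ref{e_pig}) and (\ref{e_tel}), we get
\begin{multline*}
\sum_j\sum_{I\in\cC_j}\chi(Z_I)\mu_j(I)\le\Big(\frac{8H^2G}m+\frac{4HGM}B\Big)P\\
+\sum_jc_jb\sum_{I\in\cC_j}\big[\rho\epsilon+(1-Z_I)+\epsilon H|Z_I-1|\big].
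\end{multline*}
With (\ref{e_s2}) and $\sum_jc_jb\,\#\cC_j\ge P$, this becomes
\begin{equation}\label{e_virt}
\eta P\le\Big(\frac{8H^2G}m+\frac{4HGM}B\Big)P+\sum_j\sum_{I\in\cC_j}\chi(Z_I)\big(c_jb-\mu_j(I)\big).
\end{equation}

{\em Step 3: the actual output.} A cell $I'$ inside a long period has $|A_j^*(I')-c_j|=\Gamma_j(I')$. Any other cell has $|A_j^*(I')-c_j|\le c_j+\Gamma_j(I')$. As $b/K\le1/B$,
\begin{equation}\label{e_act}
\sum_j\sum_{I\in\cC_j}\chi(Z_I)\big(c_jb-A_j^*(I)\big)\le G\Big(\frac{2P}B+2gP+\Gamma\Big).
\end{equation}
Next, write $\chi=\int_0^G(1\{\chi>\lambda\}-1\{\chi<-\lambda\})\,d\lambda$. For each $\lambda$ and each of the two conditions, the $b$-cells of $\cC_j$ that satisfy it form an admissible family with $\nu_j\le2d_j/B$. Lemma \ref{l_comp} gives
\begin{multline}\label{e_lay}
\sum_j\sum_{I\in\cC_j}\chi(Z_I)\big(A_j^*(I)-\mu_j(I)\big)\\
\le2G\Big[\frac{10MP}B+H\Big(4Q+\frac{8P}R+\Gamma+Y\Big)+\Xi\Big].
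\end{multline}
Inserting (\ref{e_act}) and (\ref{e_lay}) in (\ref{e_virt}), we find
$$
\eta P\le\Big(\frac{8H^2G}m+\frac{16HG}R+\frac{26HGM}B\Big)P+8HG\,(Q+gP+\Gamma+\Xi+Y).
$$
Each of the three fractions is at most $\eta/6$, which completes the proof.
\end{proof}

{\bf Remark:} The entropy cannot be applied to the actual flows. A flow that sends far less than one packet per cell has a large entropy at that resolution, even in an empty network. The virtual flows start with none, and all the granularity of the sources is collected in $\Xi$. The choice of a scale at which the entropy hardly changes is the energy increment argument familiar from the regularity lemma \cite{Sz78}.

\section{Independent Case Analysis}\label{sec_4}

\subsection{The Difficulty}

It remains to bound $\Xi$. Since $\psi_i^\pm$ is constant on $t$-cells, $\Xi\le H\sum_i\sum_I|\xi_i(I)|$. With $r_{\min}=\min_ir_i$, this gives
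\begin{equation}\label{e_gen}
\E\,\Xi\le HrL\Big(\frac{\sigma}{r_{\min}t}\Big)^\alpha\qquad\textrm{for }t\ge\sigma/r_{\min}.
\end{equation}
This estimate ignores independence. Its time scale is that of the slowest flow, so it contains no multiplexing gain. For dependent flows nothing better can be expected, as periodic flows with a common phase show.

To reach the time scale $\sigma/c$, we need cancellation between flows in (\ref{e_xi}). However, $\psi_i^\pm$ is produced by the queues and depends on all the sources. Even the flows entering one node may all have different upstream delays, and suitable delays would bring their packets into coincidence.

What prevents this on average is that the delays of all flows are generated by just one clock map per node. We therefore take a maximum over all possible clock maps of the whole network at once. Since nothing is assumed about dependence in time, the maximum must be taken within time blocks. This is possible only if delays are shorter than a block, and so the estimate involves $u$ at a larger time scale.

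\subsection{A Decoupling Lemma}

\begin{lemma}\label{l_dec}
Let the flows be independent with burstiness $\langle\sigma,\alpha\rangle$, and let $z$ be a positive integer multiple of $K$. The alignment at resolution $t$ satisfies
$$
\limsup_{L\to\infty}\frac{\E\,\Xi}{rL}\le9Hz^{-\alpha}+40H^2\sqrt{\frac{z^3\sigma}{ct}}+\frac{18H}K\,u(Kt)+13H^2\,u\Big(\frac{zt}{2H}\Big).
$$
\end{lemma}

\begin{proof}
Take $t=1$, let $L$ be a multiple of $z$, and put $w=\sigma z^2$. Call flow $i$ {\em thick} if $r_iz>w$, and {\em thin} otherwise. As in (\ref{e_gen}), the thick flows contribute at most $HrLz^{-\alpha}$ to $\E\,\Xi$. From now on, sums over $i$ run over the thin flows.

{\em Step 1: localization.} Fix a block $J=(sz,(s+1)z]$ and its window $W=[(s-2)z,(s+3)z]\cap[0,L]$. Node $j$ is {\em jammed} for $J$ if $y-S_j(y)>z/H$ for some $y\in W$. Given an admissible family, the {\em local datum} $\omega_j$ of a jammed node is the symbol ``jammed''. For any other node, it consists of the restriction of $S_j$ to $W$ and the set of cells of $E_j$ in $W$. The datum is {\em trivial} if these are the identity and the empty set.

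At the integers of $W$, an unjammed $S_j$ is a nondecreasing sequence of at most $5z+1$ integers in $[(s-3)z,(s+3)z]$. Thus $\omega_j$ lies in a deterministic set of at most
\begin{equation}\label{e_count}
1+2^{11z+1}\,2^{5z}\le e^{12z}
\end{equation}
possible data.

Suppose that no node on the route of flow $i$ is jammed, and let $W'=[(s-1)z,(s+3)z]\cap[0,L]$. For $y\in W'$, the evaluation of $\Phi_{i,k}(y)$ uses the clock maps only on $W$, and $y-z\le\Phi_{i,k}(y)\le y$. In particular, times before $W'$ are mapped to $(s-1)z$ or below, and times after $W'$ to $(s+2)z$ or above. As $\delta<z$, restricting the sets $E_j$ to their cells in $W'$ changes neither the outer nor the inner sets within $J$. So on $J$, $\psi_i^\pm$ is a function $\psi_i^{\pm,\omega}$ of the local data on the route of flow $i$.

This rule defines $\psi_i^{\pm,\omega}$ for every choice $\omega=(\omega_j)$ of possible data with no jammed node on the route. If some node on the route is jammed, set $\psi_i^{+,\omega}=H$ and $\psi_i^{-,\omega}=0$. In that case the actual functions satisfy
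\begin{equation}\label{e_jam}
\pm\int_J\psi_i^\pm\,d\xi_i\le\pm\int_J\psi_i^{\pm,\omega}\,d\xi_i+Hr_iz .
\end{equation}
Let $p(\omega)$ be the sum of $c_j$ over the nodes with a nontrivial datum, and define
$$
X_J^\pm=\max_\omega\Big[\pm\sum_i\int_J\psi_i^{\pm,\omega}\,d\xi_i-2H\,p(\omega)\Big].
$$
These variables depend only on the sources. They are nonnegative, as the choice of trivial data shows.

{\em Step 2: nontrivial and jammed nodes.} If the actual datum of a node is nontrivial, the node has a long period within distance $K\le z$ of $W$. A long period of length $d$ has this property for at most $d/z+8\le9d/K$ blocks. So the actual values of $p$ add up to at most $9U(K)/K$ over all blocks.

If node $j$ is jammed, then $y-S_j(y)>z/H$ at an integer $y\in W$. Since $S_j(y)\ge o_j(y)$, this integer lies in a busy period of length $d>z/H-1\ge z/(2H)$. Such a period meets at most $d/z+6\le13Hd/z$ windows. The flows through node $j$ have total rate at most $c_j$. So the last terms of (\ref{e_jam}) add up to at most $13H^2U(z/(2H))$.

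For every admissible family and either sign, the contribution of the thin flows to (\ref{e_xi}) is therefore at most
\begin{equation}\label{e_loc}
\sum_J(X_J^++X_J^-)+\frac{18H}K\,U(K)+13H^2\,U\Big(\frac z{2H}\Big).
\end{equation}

{\em Step 3: symmetrization.} Fix a block and a sign, and omit the sign. Let $(A_i')$ be an independent copy of the sources, and let $\zeta_i$ be independent uniform signs. For fixed $\omega$, the mean of $\int_J\psi_i^\omega dA_i'$ is $r_i\int_J\psi_i^\omega dy$. By Jensen's inequality, replacing $\xi_i$ by $A_i-A_i'$ in $X_J$ does not decrease the expectation. As the flows are independent, we may further replace $A_i-A_i'$ by $\zeta_i(A_i-A_i')$ without changing the joint distribution. Splitting the maximum in two gives
\begin{equation}\label{e_sym}
\E X_J\le2\,\E\max_\omega\Big[\sum_i\zeta_i\int_J\psi_i^\omega\,dA_i-H\,p(\omega)\Big].
\end{equation}

Condition on the sources, and let $a_i=A_i(J)$ and $a=\sum_ia_i$. Remove the flows with $a_i>4w$, at a cost of at most $H\sum_ia_i1\{a_i>4w\}$. Call node $j$ {\em light} if the remaining flows through it have total $a_i$ at most $c_j$. Making the data of all light nodes trivial changes the sum in (\ref{e_sym}) by at most $Hp(\omega)$. The maximum is therefore at most the maximum of the sum alone, taken over data that are trivial at the light nodes.

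At most $Ha/c$ nodes are not light. By (\ref{e_count}), the logarithm of the number of these data is at most $12zHa/c$. Over the remaining flows, $\sum_i(\int_J\psi_i^\omega dA_i)^2\le4H^2wa$. By Lemma \ref{l_mas}, the conditional expectation of the maximum of the sum is at most $a\sqrt{96H^3zw/c}\le10H^2a\sqrt{z^3\sigma/c}$. Since $\E a\le rz$,
$$
\E X_J^\pm\le2H\sum_i\E[a_i1\{a_i>4w\}]+20H^2rz\sqrt{z^3\sigma/c}.
$$
Sum this over the blocks and both signs. By Lemma \ref{l_trunc}, the first terms contribute at most $8HrLz^{-2\alpha}+o(L)$. Together with (\ref{e_loc}) and the bound for the thick flows, this proves the lemma.
\end{proof}

{\bf Remark:} Step 3 is where the size of the network disappears. The number of nodes whose clock maps matter is bounded by the amount of traffic in the block, however many nearly idle nodes there are.

\subsection{Service Guarantee, Output and Priority Classes}

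Let
$$q=\frac{2C_1}{2C_1+1},\qquad\gamma_0=\frac{\log(2/(1+q))}{\log K}.$$
From the constants of Section \ref{sec_3},
$$1/\gamma_0=O\Big(\frac{H^8}{(1-\rho)^4}\log^3\frac{2H}{1-\rho}\Big).$$

\begin{theorem}\label{t_main}
{\bf (Service Guarantee)} Consider a FIFO network of any topology, with routes of at most $H$ hops, that satisfies (\ref{e_load}). Suppose that the flows are independent with burstiness $\langle\sigma,\alpha\rangle$, and that the nodes have tolerance $\langle\tau,\alpha\rangle$ for some $\tau\ge\sigma/c$. Then, for all $x>0$,
\begin{equation}\label{e_main}
\bar F(x)\le C\,(\tau/x)^\gamma,\qquad\gamma=\min[\alpha/4,\gamma_0].
\end{equation}
The constant $C$ depends only on $H$ and $\rho$, and is bounded by a polynomial in $H$ and $1/(1-\rho)$.
\end{theorem}

\begin{proof}
Let $\theta=K^{-\gamma}=\max[K^{-\alpha/4},(1+q)/2]$, so that $1/2\le\theta<1$. Put $t_n=K^n\tau$ and $u_n=u(t_n)$. Let $p_0$ be the least integer with $13H^2\theta^{p_0-1}\le(1-q)/4$, and let $n_0=4p_0$. Then $p_0\ge2$ and
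\begin{equation}\label{e_n0}
\theta^{-n_0}\le\big(208H^2/(1-q)\big)^4 .
\end{equation}
For $n\ge n_0$ we have $K^{-\alpha(n-1)}\le\theta^{p_0-1}\le1/2$. Lemma \ref{l_crude}, with $t=t_{n-1}$, gives $u_n\le6H$.

Apply Theorem \ref{t_path} with $t=t_n$, $n\ge n_0$, and $g=K^{-\alpha n}$. The mean of $Y$ is bounded as $L\to\infty$. Let $\bar\Xi_n$ be the upper limit of $\E\,\Xi/(rL)$ at this resolution. Then
\begin{equation}\label{e_rec0}
(1+C_1)\,u_{n+1}\le C_1\big[u_n+7HK^{-\alpha n}+\bar\Xi_n\big].
\end{equation}

We use (\ref{e_rec0}) twice. First, insert (\ref{e_gen}). For all large $n$, this gives $u_{n+1}\le qu_n+C'\theta^n$, with a finite $C'$ that depends on the network. Since $q<\theta$, it follows that
$$X\equiv\sup_{n\ge n_0}u_n\theta^{-n}<\infty .$$

Second, insert Lemma \ref{l_dec} with $z=K^p$ and $p=\lfloor n/4\rfloor\ge p_0$. Here $z^3\sigma/(ct_n)\le K^{3p-n}\le1/z$, and $u(zt_n/(2H))\le u_{n+p-1}$. Hence
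$$\bar\Xi_n\le49H^2K^{-\alpha p}+\frac{18H}K\,u_{n+1}+13H^2u_{n+p-1}.$$
We have $18HC_1/K\le1/2$ and $K^{-\alpha p}\le\theta^{4p}\le8\theta^n$. So, for all $n\ge n_0$,
\begin{equation}\label{e_rec}
u_{n+1}\le q\,u_n+13H^2u_{n+p-1}+448H^2\theta^n .
\end{equation}
By the choice of $p_0$, and because $\theta\ge q+(1-q)/2$, this implies
$$
\theta\cdot u_{n+1}\theta^{-(n+1)}\le\Big(\theta-\frac{1-q}4\Big)X+448H^2 .
$$
As $X$ is finite, taking the supremum gives
\begin{equation}\label{e_X}
X\le\max\big[\,6H\theta^{-n_0},\ 1792H^2/(1-q)\,\big].
\end{equation}
The dependence on the network has now been removed.

We turn to the delay. If $x\le Ht_{n_0}$, then $\bar F(x)\le1\le\theta^{-n_0}(H\tau/x)^\gamma$. Otherwise, choose $n\ge n_0$ with $t_n<x/H\le t_{n+1}$. Let $L>2Ht_n$ be a multiple of $t_n$, and consider the bits emitted in $(0,L/2]$ with delay greater than $x$.

If such a bit has left the network by time $L$, it has stayed longer than $t_n$ in some node. It left that node in a $t_n$-cell whose left endpoint lies in a busy period longer than $t_n$. The total output in these cells is at most $4U(t_n)+\Gamma$.

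If it has not left by time $L$, some node on its route has a busy period of length at least $L/(2H)$. The rates $c_j$ of all such nodes add up to at most $2HU(t_n)/L$. The flows through them emit at most $HU(t_n)+\sum_i|\xi_i((0,L/2])|$ in $(0,L/2]$, and the last sum has mean $o(L)$ by (\ref{e_tr}). Therefore
$$
\bar F(x)\le2(H+4)u_n+2K^{-\alpha n}\le\big(2(H+4)X+2\big)\,\theta^n .
$$
Finally, $\theta^n\le2\theta^{n+1}\le2(H\tau/x)^\gamma$. With (\ref{e_n0}), (\ref{e_X}) and $1/(1-q)=2C_1+1$, the theorem is proved.
\end{proof}

{\bf Remark:} Let the link rates and the number of flows grow by the same factor, while the individual flows stay the same. For constant rate links, every delay quantile given by (\ref{e_main}) then shrinks by that factor. This is the full multiplexing gain. It remains available if the number of nodes grows at the same time, at any speed.

A delay guarantee in turn characterizes the outputs. The next result makes no assumption on scheduling.

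\begin{theorem}\label{t_out}
{\bf (Output Characterization)} Let the flows be independent with burstiness $\langle\sigma,\alpha\rangle$ and routes of at most $H$ hops, and let $\tau\ge\sigma/c$. Suppose that $\bar F(x)\le C(\tau/x)^\gamma$ for all $x>0$, where $0<\gamma\le\alpha/4$. Then, for $t\ge\tau$,
\begin{multline*}
\limsup_{L\to\infty}\frac1{rL}\sum_j\sum_{t\textrm{-cells }I}\E\Big(|A_j^*(I)-\Lambda_jt|-c_jt\,(\tau/t)^{1/4}\Big)^+\\
\le(2HC+8H^2)\,(\tau/t)^{\gamma/2}.
\end{multline*}
\end{theorem}
\begin{proof}
Let $\hat A_j(I)$ be the sum of $A_i(I)$ over the visits $(i,k)$ to node $j$, and let $x=\sqrt{\tau t}$. A bit that is emitted and delivered in the same cell contributes equally to $A_j^*$ and $\hat A_j$. Any other bit has delay greater than $x$, or is emitted within $x$ of the end of its cell. It contributes at most $2H$ times to $\sum_j\sum_I|A_j^*(I)-\hat A_j(I)|$. Replacing $A_j^*$ by $\hat A_j$ thus changes the left hand side by at most $2H(C+1)(\tau/t)^{\gamma/2}$.

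Let $w=\sigma\sqrt{t/\tau}$, and split $\hat A_j(I)-\Lambda_jt$ into three centered parts. The flows with $r_it>w$ contribute at most $H(\tau/t)^{\alpha/2}$, by (\ref{e_tr}). For the other flows, the terms $A_i(I)1\{A_i(I)>4w\}$ contribute at most $4H(\tau/t)^{\alpha/2}$, by Lemma \ref{l_trunc}. The remaining part $V_j$ has variance at most $4Hw\Lambda_jt$, by independence. As $(|v|-\lambda)^+\le v^2/(4\lambda)$ and $w/(ct)\le\sqrt{\tau/t}$,
$$\E\big(|V_j|-c_jt(\tau/t)^{1/4}\big)^+\le H\Lambda_jt\,(\tau/t)^{1/4}.$$
Since $\sum_j\Lambda_j\le Hr$, this part contributes at most $H^2(\tau/t)^{1/4}$. Adding the four contributions gives the result.
\end{proof}

We now treat higher priority traffic as an impairment process, following the view of cross traffic taken in \cite{Jiang05}.

\begin{theorem}\label{t_pri}
{\bf (Priority Classes)} Consider work-conserving links of constant rates $c_j$, packets of length at most $\ell$, and routes of at most $H$ hops satisfying (\ref{e_load}). Each flow belongs to one of $N$ classes, the same at all its nodes. The links serve the classes in a common non-preemptive priority order, and are FIFO within a class. If the flows are independent with burstiness $\langle\sigma,\alpha\rangle$, then with $\tau=\max[\sigma,\ell]/c$,
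$$\bar F(x)\le C^{(N)}(\tau/x)^{\gamma_N},\qquad\gamma_N=8^{1-N}\min[\alpha/4,\gamma_0],$$
where $C^{(N)}$ depends only on $H$, $\rho$ and $N$.
\end{theorem}
\begin{proof}
Let $r$ be the total rate of all classes. We prove the bound, with constants $C^{(n)}\ge1$ and $\gamma_n$, for the traffic of the $n$ highest classes. The flows of one class form a FIFO network, in which a node is backlogged when it holds traffic of that class.

Consider class $n+1$, where $n\ge0$. Let $\tilde A_j^*$ and $\tilde\Lambda_j$ be the output and the load of the higher classes at node $j$. Give the node the nominal rate $c_j'=c_j-\tilde\Lambda_j\ge(1-\rho)c_j$. The load of class $n+1$ is at most $\rho c_j-\tilde\Lambda_j\le\rho c_j'$.

The total output of a link in $I$ is at most $c_j|I|+\ell$. If class $n+1$ is backlogged throughout the interior of $I$, the total output is at least $c_j|I|-\ell$, and it includes at most one packet of a lower class. The service error for this class therefore satisfies
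\begin{equation}\label{e_pri}
\Gamma_j(I)\le\big|\tilde A_j^*(I)-\tilde\Lambda_j|I|\big|+2\ell .
\end{equation}
For the highest class, this gives tolerance $\langle2\tau,\alpha\rangle$, and Theorem \ref{t_main} starts the induction.

For $n\ge1$, let $\alpha'=\gamma_n/2$ and define $\tau'$ by
$$(\tau'/\tau)^{\alpha'}=\max\big[3/(1-\rho),\ 2HC^{(n)}+8H^2\big].$$
Then $\tau'\ge\sigma/\min_jc_j'$. For $t\ge\tau'$,
$$c_j't\,(\tau'/t)^{\alpha'}\ge3c_jt\,(\tau/t)^{\alpha'}\ge c_jt\,(\tau/t)^{1/4}+2\ell .$$
By (\ref{e_pri}) and Theorem \ref{t_out} for the higher classes, the nodes have tolerance $\langle\tau',\alpha'\rangle$ for class $n+1$. Theorem \ref{t_main} bounds the late traffic of this class by $C(\tau'/\tau)^{\alpha'/4}(\tau/x)^{\gamma_n/8}$. Adding the bound for the higher classes, and using $\bar F\le1$ for $x<\tau$, completes the induction.
\end{proof}

\subsection{Comparison and Other Related Work}

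Table \ref{tbl} compares Theorem \ref{t_main} with the closest results for FIFO networks.

\begin{table}[htb]
\caption{Guarantees for FIFO networks}\label{tbl}
\begin{center}\small
\begin{tabular}{|l|c|c|c|c|}
\hline
 & routes & load & guarantee & free of size\\\hline\hline
\cite{CL00} & any, $\le H$ hops & $<1/(H-1)$ & worst-case delay & yes\\\hline
\cite{Bramson96} & any & $<1$ & stability & --\\\hline
\cite{HW95} & Markovian & $<1$ & mean delay & yes\\\hline
Theorem \ref{t_main} & any, $\le H$ hops & $<1$ & network-average tail & yes\\\hline
\end{tabular}
\end{center}
\end{table}

Bramson \cite{Bramson96} proved stability of subcritical FIFO networks in which the mean service time depends only on the node. His argument takes a fluid limit of a fixed network, and the granularity of the flows vanishes in that limit. Theorem \ref{t_main} concerns time scales at which a flow may send much less than one packet, and it is uniform over networks. Exact formulas exist for Poisson arrivals if service times are exponential and are drawn afresh at each node \cite{Kelly75}. Harchol-Balter and Wolfe \cite{HW95} bounded the mean delay for Poisson arrivals and constant service times under Markovian routing, where the next hop does not depend on the flow. These results are much sharper where they apply, but do not cover fixed routes with packets that keep their lengths.

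In stochastic network calculus, the end-to-end results of \cite{CBL06}\cite{Fidler06}\cite{BNS22} give per-flow bounds in tandems and other feed-forward networks, and \cite{LBC12} treats heavy-tailed traffic in tandems. For cyclic networks, deterministic fixed point methods need a stability condition that is in general stronger than (\ref{e_load}) \cite{Bouillard18}. Vojnovi\'c and Le Boudec \cite{VL02} exploit independence at the ingress by means of a worst-case bound on the upstream delay, and so need such a bound to exist. Lemma \ref{l_dec} replaces it by the unknown function $u$, which (\ref{e_rec}) then bounds. The many-sources results of \cite{Wischik99}\cite{ES05} show that upstream queues become negligible as the number of flows grows in a fixed configuration of queues.

For the typical bit, Theorem \ref{t_main} confirms what the negligible jitter conjecture \cite{BPR01} predicts about the time scale of the delay. It does not prove the comparison with Poisson traffic that the conjecture asserts.

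\section{Processes That Fit the Models}\label{sec_5}

\begin{lemma}\label{l_tr}
A flow with constant mean rate has burstiness $\langle\sigma,\alpha\rangle$ in each of the following cases:
\begin{itemize}
\item[(i)] $\mathrm{Var}\,A_i(I)\le\sigma^{2\alpha}v^{2-2\alpha}$ whenever $v=r_i|I|\ge\sigma$. This allows long-range dependence with Hurst parameter $1-\alpha$.
\item[(ii)] The flow is Poisson with i.i.d. packet lengths at most $\ell$, or it sends one packet of fixed length at most $\ell$ per period, with a uniform phase. Here $\sigma=\ell$ and $\alpha=1/2$.
\item[(iii)] The flow conforms to a token bucket of size $b$ whose rate is the mean rate of the flow. Here $\sigma=2b$ and $\alpha=1/2$.
\item[(iv)] Bursts with i.i.d. sizes $X$ arrive as a Poisson process, and $\E X^p<\infty$ for some $p\in(1,2]$. Here $\alpha=1-1/p$ and $\sigma^\alpha=3(\E X^p/\E X)^{1/p}$.
\end{itemize}
\end{lemma}
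\begin{proof}
Case (i) is the Cauchy--Schwarz inequality. In case (ii), $\mathrm{Var}\,A_i(I)\le\ell v$. For the periodic flow, this holds because the number of packets in $I$ takes two adjacent values, so that its variance is at most its mean. In case (iii), $\E|\xi_i(I)|=2\E(\xi_i(I))^+\le2b$.

For (iv), let $\lambda=(v\E X^p/\E X)^{1/p}$. The bursts in $I$ of size at most $\lambda$ have a total with variance at most $\lambda^2$. The larger ones have a total with mean at most $\lambda$. Hence $\E|\xi_i(I)|\le3\lambda$.
\end{proof}

\begin{lemma}\label{l_sv}
Let the links be work-conserving, and let packets have length at most $\ell$.
\begin{itemize}
\item[(i)] Links of constant rates $c_j$ have tolerance $\langle\tau,\alpha\rangle$ for every $\tau\ge\ell/c$.
\item[(ii)] Suppose that the capacity of link $j$ in an interval $I$ equals $\hat c_j|I|-\mathcal I_j(I)$, where $\mathcal I_j$ is an impairment process. Suppose that, for all $|I|\ge\tau_0$,
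$$\E\big|\mathcal I_j(I)-(\hat c_j-c_j)|I|\big|\le\Lambda_j|I|\,(\tau_0/|I|)^\alpha .$$
Then the links have tolerance $\langle\tau,\alpha\rangle$ for every $\tau\ge\max[\ell/c,\,H^{1/\alpha}\tau_0]$.
\end{itemize}
\end{lemma}
\begin{proof}
The output in $I$ differs by at most $\ell$ from the work done in $I$. The work is at most the capacity, with equality if the link is backlogged. So $\Gamma_j(I)\le\ell+|\mathcal I_j(I)-(\hat c_j-c_j)|I||$, and the second term is absent in case (i). Now use $gc_jt\ge c\tau\ge\ell$ and $\sum_j\Lambda_j\le Hr$.
\end{proof}

Combining these lemmas with Theorem \ref{t_main}, and noting that $\gamma_0<1/8$, we obtain (\ref{e_intro}).

\begin{theorem}\label{t_poi}
Consider a network of work-conserving FIFO links with constant rates at least $c$, utilization at most $\rho<1$, and routes of at most $H$ hops. Let the flows be independent, each Poisson or periodic as in Lemma \ref{l_tr}.(ii), with arbitrary rates. Then, for all $x>0$,
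$$\bar F(x)\le C\Big(\frac{\ell}{c\,x}\Big)^{\gamma_0},$$
where $C$ and $\gamma_0$ depend only on $H$ and $\rho$.
\end{theorem}

\section{Conclusions}\label{sec_6}

We have shown that independence at the sources is enough to retain statistical multiplexing gain in a FIFO network with routes of bounded length. At every load below one, and in every topology, the delay of a typical bit is bounded on the time scale of one burst at link speed. The bound does not depend on the number of nodes, the number of flows or the rates of the flows. The analysis also gives an output characterization, and with it a guarantee for networks with a fixed number of priority classes.

The result has limits. It bounds the fraction of all traffic that is late, and gives no size-independent guarantee to an individual flow. The exponent $\gamma_0$ is far too small for numerical dimensioning, and we have not shown that it is best possible. The models bound deviations from the mean rates in both directions, and they exclude propagation delays and losses. Future work is to include these, and to find conditions on the routes under which every flow obtains such a guarantee.

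\end{document}
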